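\documentclass{article}
\usepackage[a4paper, margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nnz}{\mathtt{nnz}}
\newcommand{\kpp}{\texorpdfstring{$k$-\texttt{means}++}{k-means++}}
\newcommand{\rs}{\texorpdfstring{\texttt{RS-k-means}++}{RS-k-means++}}

\title{\textbf{A Short Proof of the Rejection Sampling Trade-Off\\ for \kpp}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
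\maketitle

\begin{abstract}
\noindent The \rs{} algorithm of \citet{shah25} accelerates \kpp{} seeding by rejection
sampling, and settles for a uniformly random center whenever $O(m\log k)$ trials fail.
Their main theorem bounds its expected cost by $8(\ln k+2)$ times the optimum, plus a
variance term that decays exponentially in $m$. Their proof carries a perturbation through
every step of the analysis of \kpp. We give a shorter proof, with the same constants, in
which no perturbed distribution appears. One tail bound, on the cost at the first failure,
shows that the algorithm loses only $O(1/m)$ times the variance against exact \kpp. This
already implies the exponential bound: as soon as that bound is nontrivial, the loss fits
inside its first term. We include a proof of the classical \kpp{} guarantee, so the
argument relies on no earlier result about clustering.
\end{abstract}

\section{Introduction}

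In the $k$-means problem we are given a finite set $\X\subset\R^d$ and an integer $k$, and
we look for a set $S\subset\R^d$ of $k$ centers with the least cost
\[
\Delta(\X,S)=\sum_{x\in\X}\min_{c\in S}\|x-c\|^2 .
\]
We write $\Delta_k(\X)$ for the minimum. Thus $\Delta_1(\X)$ is the unnormalized variance
of the data.

\textbf{\kpp{} and $D^2$-sampling.} The seeding method of \citet{av07} takes a uniformly
random data point as its first center. It then adds $k-1$ centers by
\emph{$D^2$-sampling}: when the current centers are $S$, the point $x$ is added with
probability $\Delta(x,S)/\Delta(\X,S)$. The expected cost is at most
$8(\ln k+2)\Delta_k(\X)$, but a direct implementation reads the whole dataset once per
center.

\textbf{Faster seeding.} \citet{shah25} avoid these passes by rejection sampling from a
distribution prepared in advance. They limit the number of trials per center, so the
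output is no longer distributed as that of \kpp. Their main theorem bounds the resulting
loss. The purpose of this paper is to prove that theorem more simply.

\section{Our Results}

Throughout, $\X$ has $n$ distinct points, $2\le k<n$, and
$\beta=\Delta_1(\X)/\Delta_k(\X)$.\footnote{If $k=1$ or $k\ge n$, the right-hand side of
\eqref{eq:main} is undefined. Section~\ref{sec:beta} discusses random choices of $\beta$.}

\textbf{The trade-off.} The following is Theorem 2.1 of \citet{shah25}. It concerns
Algorithm~\ref{alg:rs} below.

\begin{theorem}[Main Theorem]\label{thm:main}
Fix a constant $c>1$. For a positive integer $m$, let $S$ be the set returned by
\rs$(\X,k,M)$ with $M=cm\ln k$. Then
\begin{equation}\label{eq:main}
\E[\Delta(\X,S)]\le 8(\ln k+2)\Delta_k(\X)+\frac{6k}{k^{\frac{cm}{2\beta}}-1}\,\Delta_1(\X).
\end{equation}
After preprocessing $\X$ once in time $O(\nnz(\X))$, each run takes time $O(mk^2d\log k)$.
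\end{theorem}

\textbf{The price of limiting the trials.} We deduce \eqref{eq:main} from a direct
comparison with \kpp.

\begin{theorem}\label{thm:compare}
For any real $M>0$, let $S$ be the set returned by \rs$(\X,k,M)$, and let $S_k$ be the set
returned by \kpp. Then
\[
\E[\Delta(\X,S)]\le \E[\Delta(\X,S_k)]+\frac{4(1+\ln k)}{M}\,\Delta_1(\X).
\]
\end{theorem}

\subsection{Overview of Our Techniques}

\textbf{Algorithm.} Algorithm~\ref{alg:rs} restates the method of \citet{shah25}. Their
loop stops once its counter exceeds $M$, so it allows $\lfloor M\rfloor+1$ trials per
center.

\begin{algorithm}[ht]
\caption{\rs$(\X,k,M)$}
\label{alg:rs}
\begin{algorithmic}[1]
\STATE Translate $\X$ so that its centroid is the origin.
\STATE Draw $c_1$ uniformly from $\X$ and let $S\gets\{c_1\}$.
\FOR{$t=1,\dots,k-1$}
\STATE Make up to $N=\lfloor M\rfloor+1$ independent trials, stopping at the first
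acceptance. A trial proposes $x\in\X$ with probability $q(x)$ and accepts it with
probability $\rho(x)$, where
\[
q(x)=\frac{\|x\|^2+\|c_1\|^2}{\sum_{y\in\X}\|y\|^2+n\|c_1\|^2},\qquad
\rho(x)=\frac{\Delta(x,S)}{2(\|x\|^2+\|c_1\|^2)} .
\]
\STATE Let $c_{t+1}$ be the accepted point, or a uniform point of $\X$ if there is none.
Add it to $S$.
\ENDFOR
\STATE \textbf{return} $S$
\end{algorithmic}
\end{algorithm}

\textbf{Proof intuition.} The algorithm follows \kpp{} until it first runs out of trials.
Whatever it does afterwards cannot raise the cost, so we only need the cost at that moment.
A trial succeeds with probability proportional to the current cost. The cost at the first
failure therefore has an exponential tail, and integrating the tail gives
Theorem~\ref{thm:compare}.

To obtain \eqref{eq:main}, we compare $M$ with $2\beta(1+\ln k)$. Below this value, the
first center alone satisfies \eqref{eq:main}. Above it, the loss in
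Theorem~\ref{thm:compare} is at most $2\Delta_k(\X)$, and the classical analysis of \kpp{}
has that much to spare.

\subsection{Advantages of our approach}

\textbf{No error propagation.} The limit on the number of trials is handled once, by an
argument that never mentions the optimal clusters. Any guarantee for \kpp{} can then be
inserted into Theorem~\ref{thm:compare}, and the rule used after a failure is irrelevant.

\textbf{No fixed failure probability.} The chance of running out of trials depends on the
random center $c_1$, and can be close to $1$ when $c_1$ is an outlier. Our bound on the
loss is linear in $\Delta(\X,c_1)$, so averaging over $c_1$ is immediate.

\subsection{Comparison with Related Work}

\textbf{Perturbed $D^2$-sampling.} \citet{shah25} study an auxiliary process that mixes the
$D^2$ distribution with the uniform one, with a fixed weight $\delta$. They adapt the
potential argument of \citet{dasgupta13} to this process and then substitute the failure
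probability for $\delta$. Their later paper \citep{shah26} extends the same method to
approximate nearest neighbor search. We know of no other proof of Theorem~\ref{thm:main}.
Table~\ref{tab:compare} shows what our proof removes.

\textbf{MCMC methods.} The closest precedent for Theorem~\ref{thm:compare} is due to
\citet{bachem16}. They obtain additive error $\varepsilon\Delta_1(\X)$ from Markov chains of
length $O(\varepsilon^{-1}\log(k/\varepsilon))$. We owe two ideas to them: to compare with
exact \kpp, and to use the fact that the sampler is accurate unless the cost is already a
small fraction of $\Delta(\X,c_1)$. They fix a threshold for that fraction and estimate
total variation distances, whereas we integrate one tail bound. Our contribution is this
short comparison for rejection sampling, together with the observation that it implies the
exponential bound \eqref{eq:main}.

\textbf{Analyses of \kpp.} The two lemmas of Section~\ref{sec:lemmas} are not new. They are
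the arguments of \citet{av07} and \citet{dasgupta13}, included to make the proof complete.
\citet{mrs20} lowered the approximation ratio to $5(\ln k+2)$, and \citet{kn26} and
\citet{reddy26} lowered it further, the latter to at most $2\ln k+4$. The proofs of
Theorems~\ref{thm:main} and~\ref{thm:compare} use none of these improvements.

\begin{table}[ht]
\caption{The two proofs of Theorem~\ref{thm:main}. Lemma numbers in the middle column are
those of \citet{shah25}.}
\label{tab:compare}
\smallskip
\centering\small
\begin{tabular}{p{3.3cm}p{6.2cm}p{5.2cm}}
\toprule
\textsc{Step} & \citet{shah25} & \textsc{This paper}\\
\midrule
Limit on trials & Reduction to a $\delta$-perturbed process & One tail bound\\
Perturbed probabilities & Upper and lower estimates (Lemma 5.4) & Not needed\\
Covered clusters & Redone with error terms (Lemmas 5.5, 5.6) &
  Classical (Lemma~\ref{lem:covered})\\
Uncovered clusters & Redone with error terms (Lemmas 5.7--5.9) &
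  Classical (Lemma~\ref{lem:uncovered})\\
Final bound & Sum the errors and substitute for $\delta$ &
  Compare $M$ with $2\beta(1+\ln k)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

We use the notation $\Delta(\cdot,\cdot)$ and $\Delta_1(\cdot)$ for subsets of $\X$ as well,
and omit the braces around singletons. The number of nonzero coordinates in the input is
$\nnz(\X)$. For a finite nonempty set $\cP$ with centroid $\mu(\cP)$, expanding the square
gives the first identity below. Averaging it over $z\in\cP$ gives the second:
\begin{equation}\label{eq:centroid}
\Delta(\cP,z)=\Delta_1(\cP)+|\cP|\,\|z-\mu(\cP)\|^2,
\qquad
\frac1{|\cP|}\sum_{z\in\cP}\Delta(\cP,z)=2\Delta_1(\cP).
\end{equation}
In particular, $\E[\Delta(\X,c_1)]=2\Delta_1(\X)$.

\subsection{Data Dependent Parameter}\label{sec:beta}

\citet{shah25} define $\beta$ as we do in their Section 3.1, but their theorem describes it
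as a parameter whose \emph{expectation} is $\Delta_1(\X)/\Delta_k(\X)$. The constant $\beta$
is such a parameter, and choosing it loses nothing. Indeed, for $a>0$ the function
$b\mapsto 1/(e^{a/b}-1)$ is convex on $b>0$: its derivative is $a^{-1}(y/\sinh y)^2$ with
$y=a/(2b)$, which increases with $b$. By Jensen's inequality, \eqref{eq:main} remains true
if $\beta$ is replaced by any positive random variable of mean $\beta$ and the right-hand
side is averaged. Remark~\ref{rem:stronger} gives a version without averaging.

\section{Rejection Sampling}

The number $\rho(x)$ is a probability, since
$\Delta(x,S)\le\|x-c_1\|^2\le2(\|x\|^2+\|c_1\|^2)$. By \eqref{eq:centroid}, the denominator
of $q$ equals $\Delta(\X,c_1)$. Hence, given the centers chosen so far,
\begin{equation}\label{eq:trial}
\Pr[\text{a trial proposes and accepts }x]=\frac{\Delta(x,S)}{2\Delta(\X,c_1)} .
\end{equation}
So a trial succeeds with probability $\Delta(\X,S)/(2\Delta(\X,c_1))>0$, and the accepted
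point is a $D^2$-sample. With no limit on the trials, Algorithm~\ref{alg:rs} is therefore
exactly \kpp. From now on, $S_t=\{c_1,\dots,c_t\}$ denotes the first $t$ centers of this
unlimited run, and $\Phi_t=\Delta(\X,S_t)$.

\subsection{Application to \rs}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Say that step $t$ of the unlimited run, which chooses $c_{t+1}$, is \emph{slow} if its
first $N$ trials are all rejected. Let $Y=\Phi_t$ if $t$ is the first slow step, and let
$Y=0$ if no step is slow.

Run the limited algorithm with the same $c_1$ and the same random choices in each trial. If
no step is slow, its output $S$ equals $S_k$. If $t$ is the first slow step, then
$S\supseteq S_t$. In both cases
\begin{equation}\label{eq:couple}
\Delta(\X,S)\le\Phi_k+Y .
\end{equation}

Fix $c_1$ and put $\lambda=2\Phi_1/M$. By \eqref{eq:trial} and $N\ge M$,
\[
\Pr[\text{step $t$ is slow}\mid c_1,\dots,c_t]
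=\Bigl(1-\frac{\Phi_t}{2\Phi_1}\Bigr)^{N}\le e^{-\Phi_t/\lambda}.
\]
For $y\ge0$, the event $Y>y$ requires a slow step $t$ with $\Phi_t>y$. For each $t$, this
has probability at most $e^{-y/\lambda}$. A union bound over the steps gives
\[
\E[Y\mid c_1]=\int_0^\infty\Pr[Y>y\mid c_1]\,dy
\le\int_0^\infty\min\{1,ke^{-y/\lambda}\}\,dy=\lambda(1+\ln k).
\]
Since $\E[\lambda]=4\Delta_1(\X)/M$, taking expectations in \eqref{eq:couple} proves the
theorem.
\end{proof}

\subsection{Sampling from \texorpdfstring{$q$}{q} via a Preprocessed Table}

We count arithmetic operations and uniform random draws at unit cost. We use the alias
method \citep{walker77,vose91}: from $n$ nonnegative weights, not all zero, one can build in
time $O(n)$ a table that returns, in time $O(1)$ per draw, an index with probability
proportional to its weight.\footnote{The binary tree of \citet{shah25} samples from the same
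distribution. It supports updates, but takes time $O(\log n)$ per draw.}

\begin{lemma}\label{lem:time}
After preprocessing in time $O(\nnz(\X))$, Algorithm~\ref{alg:rs} runs in time
$O((M+1)k^2d)$.
\end{lemma}

\begin{proof}
To preserve sparsity, we leave the points untranslated. Compute $\mu=\mu(\X)$ on the
coordinates that occur in the input, then the weights
$\|x-\mu\|^2=\|x\|^2-2\langle x,\mu\rangle+\|\mu\|^2$, their sum $\Delta_1(\X)$, and their
alias table. This takes time $O(\nnz(\X)+n)$, and $n\le\nnz(\X)+1$ because the points are
distinct. To sample from $q$, use the table with probability
$\Delta_1(\X)/(\Delta_1(\X)+n\|c_1-\mu\|^2)$, and otherwise draw a uniform point. Distances
are unaffected by translation, so $\rho(x)$ can be computed in time $O(kd)$. There are at
most $k(M+1)$ trials.
\end{proof}

\section{Analysis of \rs}

\subsection{Some Useful Lemmas}\label{sec:lemmas}

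Both lemmas concern exact \kpp. Fix an optimal partition of $\X$ into $k$ nonempty clusters
$\C$, so that $\sum_\C\Delta_1(\C)=\Delta_k(\X)$. A cluster is \emph{covered} at time $t$ if
it meets $S_t$. Let $\cH_t$ be the union of the covered clusters, and let
$\U_t=\X\setminus\cH_t$.

\begin{lemma}[\citealp{av07}]\label{lem:covered}
For $1\le t\le k$, we have $\E[\Delta(\cH_t,S_t)]\le8\Delta_k(\X)$.
\end{lemma}

\begin{proof}
Fix a cluster $\C$. Condition on the time at which it receives its first center $z$, and on
the set $T$ of earlier centers. Costs never increase, so it suffices to show that
$\Delta(\C,T\cup\{z\})$ has conditional mean at most $8\Delta_1(\C)$, and then to sum over
the clusters.

If $T$ is empty, then $z$ is uniform in $\C$ and \eqref{eq:centroid} applies. Otherwise put
$a=\Delta(\C,T)$ and $b_z=\Delta(\C,z)$. Summing
$\Delta(z,T)\le2\Delta(x,T)+2\|x-z\|^2$ over $x\in\C$ gives
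$|\C|\,\Delta(z,T)\le2(a+b_z)\le4\max\{a,b_z\}$. So the conditional mean is at most
\[
\sum_{z\in\C}\frac{\Delta(z,T)}{a}\min\{a,b_z\}
\le\frac4{|\C|}\sum_{z\in\C}b_z=8\Delta_1(\C).\qedhere
\]
\end{proof}

\begin{lemma}[\citealp{dasgupta13}]\label{lem:uncovered}
We have $\displaystyle\E[\Delta(\U_k,S_k)]\le\sum_{t=1}^{k-1}\frac{\E[\Delta(\cH_t,S_t)]}{k-t}$.
\end{lemma}

\begin{proof}
Let $u_t\ge k-t$ be the number of uncovered clusters at time $t$, and let $A_t$ be their
average cost, with $A_t=0$ if $u_t=0$. Put $W_t=u_t-(k-t)\ge0$ and $\Psi_t=W_tA_t$. Then
$\Psi_1=0$ and $\Psi_k=\Delta(\U_k,S_k)$. Fix $t<k$ and condition on $S_t$.

Suppose that $c_{t+1}\in\U_t$, so that $W_{t+1}=W_t$. If the uncovered clusters have costs
$a_i$ at time $t$, the one that is hit has expected cost $\sum a_i^2/\sum a_i\ge A_t$, by
Cauchy--Schwarz. The conditional mean of $A_{t+1}$ is thus at most
$(u_tA_t-A_t)/(u_t-1)=A_t$ if $u_t>1$, and is $0$ if $u_t=1$. So $\Psi$ does not increase in
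expectation.

Otherwise $c_{t+1}\in\cH_t$, which has probability $\Delta(\cH_t,S_t)/\Phi_t$. Now
$W_{t+1}=W_t+1$ and $A_{t+1}\le A_t$, so $\Psi$ increases by at most $A_t\le\Phi_t/(k-t)$.

Hence $\E[\Psi_{t+1}-\Psi_t\mid S_t]\le\Delta(\cH_t,S_t)/(k-t)$. Take expectations and sum
over $t$.
\end{proof}

\subsection{Main Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The running time follows from Lemma~\ref{lem:time}. By convexity of $1/x$, we have
$\sum_{j=1}^{k-1}1/j\le\int_{1/2}^{k-1/2}dx/x<\ln k+\ln2$. Since $8\ln 2<6$,
Lemmas~\ref{lem:covered} and~\ref{lem:uncovered} give
\begin{equation}\label{eq:kpp}
\E[\Phi_k]\le8\Bigl(1+\sum_{j=1}^{k-1}\frac1j\Bigr)\Delta_k(\X)\le(8\ln k+14)\Delta_k(\X).
\end{equation}

If $M\ge2\beta(1+\ln k)$, the last term in Theorem~\ref{thm:compare} is at most
$2\Delta_k(\X)$. With \eqref{eq:kpp}, this gives
$\E[\Delta(\X,S)]\le8(\ln k+2)\Delta_k(\X)$, which implies \eqref{eq:main}.

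If $M<2\beta(1+\ln k)$, then $1<k^{cm/(2\beta)}=e^{M/(2\beta)}<ek<3k$. Therefore
\[
\E[\Delta(\X,S)]\le\E[\Delta(\X,c_1)]=2\Delta_1(\X)
\le\frac{6k}{k^{\frac{cm}{2\beta}}-1}\,\Delta_1(\X),
\]
which again implies \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:stronger}
One gets more by replacing \eqref{eq:kpp} with the bound
$\E[\Phi_k]\le5(\ln k+2)\Delta_k(\X)$ of \citet{mrs20}. Theorem~\ref{thm:compare} then gives
$\E[\Delta(\X,S)]\le8(\ln k+2)\Delta_k(\X)$ as soon as $M\ge4\beta/3$. For smaller $M$ and
any $b\ge\beta/2$, we have $e^{M/(2b)}<e^{4/3}<3k$. So \eqref{eq:main} holds with any
$b\ge\beta/2$ in place of $\beta$. This covers every value of
$\Delta(\X,c_1)/(2\Delta_k(\X))$, the random variable of mean $\beta$ that underlies
Corollary 4.6 of \citet{shah25}.
\end{remark}

\section{Conclusion}

The trade-off of \citet{shah25} follows from the classical analysis of \kpp{} and a tail
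bound on the cost at the first failure. The proof also shows that the exponential term in
\eqref{eq:main} can be dropped whenever it is smaller than $2\Delta_1(\X)$, the expected
cost of a single random center. The comparison uses only that added centers never raise the
cost and that a trial succeeds with probability proportional to the cost. It may therefore
be useful for other adaptive sampling methods with a limit on the number of trials.

\end{document}
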